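\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\thr}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Excess Risk Bound for the\\ Minimum Resource Threshold Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum resource threshold policy of Park, Chen, Yu, and Kang is the smallest fraction of a block that must be treated for the block's expected outcome to reach a target. Their main theorem bounds the excess risk of a doubly robust, Gaussian kernel estimator of this policy. Its proof imports an oracle inequality and an entropy estimate, which rest on Talagrand's inequality, peeling, chaining, and entropy numbers of Sobolev embeddings. We give a short proof that uses none of these. The stochastic error is controlled by one Gaussian integral and the Taylor series of the exponential function, and the only concentration result needed is the bounded differences inequality. The proof covers the whole range of parameters in the original theorem, removes an $\epsilon$ from its exponent, and allows an unpenalized intercept. We also state three regularity conditions that the original proof uses implicitly, and show that none can be omitted.
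\end{abstract}

\section{Introduction}\label{sec:intro}

A recurring task in policy learning is to show that a policy fitted by penalized empirical risk minimization has nearly the smallest possible risk. \citet{Park2024} meet this task when allocating treatment to $N$ blocks under partial interference. Their target $\theta^*$, the minimum resource threshold policy (MRTP), maps a block's characteristics in $\R^d$ to the smallest treated fraction that achieves a prescribed outcome level. They estimate it by a support vector machine (SVM) with a bounded, nonconvex loss, a Gaussian kernel of bandwidth $\gamma$, and a penalty parameter $\lambda$. Their Theorem 3.1 states that, with probability greater than $1-3e^{-\tau}-\Delta_N$, the excess risk is at most
\begin{equation}\label{eq:original}
c_1\lambda\gamma^{-d}+c_2\gamma^\beta
+c_3\big\{\gamma^{(1-p)(1+\epsilon)d}\lambda^pN\big\}^{-\frac1{2-p}}
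+c_4\sqrt{\tau/N}+c_5\tau/N+c_6r_{e,N}r_{\mu,N}.
\end{equation}
Here $\epsilon>0$, $d/(d+\tau)<p<1$, and $\beta$ is the smoothness of $\theta^*$. The quantities $r_{e,N}$, $r_{\mu,N}$, and $\Delta_N$ describe the accuracy of two estimated nuisance functions.

The difficult term is the third. The familiar Rademacher bound for a ball in a Hilbert space \citep{BM2002} leads to $1/(\lambda N)$, which is the endpoint $p=1$. This does not imply \eqref{eq:original}: at $\lambda=1/N$ it is vacuous, while \eqref{eq:original} can still tend to zero. To reach $p<1$, \citet{Park2024} follow \citet{Chen2016}, as do \citet{Chen2022}, and invoke Theorems 7.23 and 7.34 of \citet{SC2008}. The former is proved with Talagrand's inequality, peeling, and Dudley's chaining. The latter is derived from entropy numbers of Sobolev embeddings and interpolation; see also \citet{SS2007}. Other covering bounds for Gaussian kernels are available \citep{Kuhn2011,SF2021}, but they concern bounded domains. The same oracle inequality machinery remains in use in recent work \citep{SLS2026}.

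Our aim is to prove \eqref{eq:original} directly. A Taylor expansion shows that the kernel features lie within mean squared distance $\eta$ of a subspace $V$ of moderate dimension $m$. Suppose that, along $V$, the penalty were $1/\eta$ times stronger and centered at a point $v\in V$. The penalized empirical process could then be bounded by completing a square. We return to the actual penalty by averaging over a Gaussian $v$, which costs only a factor $(1+1/\eta)^{m/2}$ in the moment generating function. No function class is covered, and no bound on the norm of the estimator is needed.

The ingredients have precedents. Keeping a quadratic term inside a Rademacher supremum is the idea behind offset complexities \citep{LRS2015}, and our contraction step is that of \citet{MZ2003}. Splitting a kernel space into a finite-dimensional part and a remainder is standard \citep{BBM2005}. The Gaussian average is the method of mixtures \citep{dlP2004}; priors have been combined with chaining by \citet{AB2007} and with Rademacher averages by \citet{GM2019}. The kernel expansion appears in \citet{SHS2006} and, with many centers, in \citet{YDG2003}. For the approximation error we use the construction of \citet{ES2013}, and for the nuisance error the usual doubly robust identity, both as in \citet{Park2024}. Our contribution is the deviation bound in Lemma \ref{lem:deviation}, and the observation that it and the kernel expansion replace both imported theorems.

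Section \ref{sec:setup} recalls the model and lists the assumptions. Section \ref{sec:estimation} defines the estimator and states the theorem, and Section \ref{sec:discussion} discusses its scope. The complete proof is in Section \ref{sec:B} of the Supplementary Material.

\section{Setup}\label{sec:setup}

\subsection{Review: Notation and the MRTP}

We observe independent, identically distributed blocks $O_i=(\bm Y_i,\bm A_i,\bm X_i)$, $i=1,\ldots,N$. Block $i$ has $n_i$ units, where $2\le n_i\le M$ and $n_i$ is determined by the covariates $\bm X_i$. Unit $j$ has outcome $Y_{ij}\in[0,1]$, treatment $A_{ij}\in\{0,1\}$, and $S_{ij}=\sum_{k\ne j}A_{ik}$ treated peers. For $a\in\{0,1\}$ and $s\in\{0,\ldots,n_i-1\}$, the outcome regression and the propensity score are
\[
\mu^*_{ij}(a,s)=\E(Y_{ij}\mid A_{ij}=a,S_{ij}=s,\bm X_i),\qquad
e^*_{ij}(a,s)=\Pr(A_{ij}=a,S_{ij}=s\mid\bm X_i).
\]
For a treatment probability $\alpha\in[0,1]$, define probability weights on $(a,s)$ by
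\[
w_i(a,s;\alpha)=\binom{n_i-1}{s}\alpha^s(1-\alpha)^{n_i-1-s}\times
\begin{cases}
\alpha^a(1-\alpha)^{1-a}&\text{for the overall outcome},\\
1-a&\text{for the spillover outcome}.
\end{cases}
\]
The theorem and its proof apply to both choices. For a target $\thr\in[0,1]$, the expected outcome and the MRTP are
\[
\Y_i(\alpha)=\frac1{n_i}\sum_{j,a,s}w_i(a,s;\alpha)\mu^*_{ij}(a,s),\qquad
\theta^*(X_i)=\inf\{\alpha\in[0,1]:\Y_i(\alpha)\ge\thr\},
\]
with $\inf\emptyset=1$. As in the original theorem, $\theta^*$ is a function on $\R^d$, and $X_i\in\R^d$ is the fixed-dimensional representation of $\bm X_i$ on which the kernel acts. We write $O$ and $X$ for generic copies of $O_i$ and $X_i$.

\subsection{Assumptions}

The assumptions of \citet{Park2024} on the model are the following.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3em]
\item[(A1)] \emph{Consistency}: $\bm Y_i$ is the potential outcome under $\bm A_i$.
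\item[(A2)] \emph{Ignorability}: each potential outcome is independent of $\bm A_i$ given $\bm X_i$.
\item[(A3)] \emph{Overlap}: given $\bm X_i$, every treatment vector has probability above $c>0$. In particular, $e^*_{ij}>c$.
\item[(A4)] \emph{Stratified interference}: $\E(Y_{ij}\mid\bm A_i,\bm X_i)$ is a function of $A_{ij}$, the treated fraction of peers, and the unit's and peers' covariates.
\item[(A5)] \emph{Monotonicity}: $\sum_j\mu^*_{ij}(a,s)$ is non-decreasing in $(a,s)$.
\end{itemize}

The blocks are split, independently of the data, into two folds whose sizes are proportional to $N$. Let $\D$ be either fold and let $n=|\D|$. Estimates $\wh\mu$ and $\wh e$ are computed from $\D^c$ and satisfy the following conditions, with constants independent of $N$.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3em]
\item[(E1)] \emph{Overlap}: $\wh e_{ij}>c'>0$.
\item[(E2)] \emph{Boundedness}: $|\wh\mu_{ij}|\le C_\mu$.
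\item[(E3)] \emph{Rates}: with probability at least $1-\Delta_N$, $\|\wh e-e^*\|_{P,2}\le r_{e,N}$ and $\|\wh\mu-\mu^*\|_{P,2}\le r_{\mu,N}$.
\end{itemize}
Here $\|g\|_{P,2}^2=\E\{n_i^{-1}\sum_jg_{ij}(A_{ij},S_{ij})^2\}$ for a new block $i$, with $g$ held fixed. Imposing (E3) separately for each position $j$ instead would change $c_6$ by a factor of at most $M$.

Membership of $\theta^*$ in the Besov space $\mathcal B^\beta_{1,\infty}(\R^d)$ means that, for an integer $r>\beta>0$,
\begin{equation}\label{eq:besov}
\int_{\R^d}\Big|\sum_{j=0}^r(-1)^j\binom rj\theta^*(x+jz)\Big|\,dx\le C_\theta\|z\|^\beta
\quad\text{for all }z\in\R^d.
\end{equation}

Finally, three conditions are absent from the printed statement of the original theorem but are used in its proof.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3em]
\item[(R1)] \emph{Density}: $X$ has a bounded Lebesgue density.
\item[(R2)] \emph{Integrability}: $\theta^*-b_0\in L_2(\R^d)$ for some constant $b_0$.
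\item[(R3)] \emph{Tail exponent}: for some $\kappa>0$ and $C_X\ge1$, $\Pr(\|X\|>T)\le C_XT^{-\kappa}$ for all $T\ge1$.
\end{itemize}
In Section B.3 of \citet{Park2024}, the constant $c_2$ contains the supremum of the density, and $c_1$ contains $\|\theta^*\|_{L_2(\R^d)}^2$. Thus (R1) is used there, and so is (R2) with $b_0=0$. The restriction $p>d/(d+\tau)$ comes from the entropy theorem quoted there, whose hypothesis is that $X$ has tail exponent $\tau$. This gives (R3) with $\kappa=\tau$. We use separate letters for the tail exponent and the confidence parameter. Section \ref{sec:A} shows that \eqref{eq:original} can fail if any one of (R1)--(R3) is omitted.

\section{Estimation}\label{sec:estimation}

\subsection{Review: The Direct Approach}

Let $\W(t)=\min\{1,\max(0,t)\}$ denote winsorization, fix $\delta>0$, and put
\begin{align*}
\psi_{ij}(a,s)&=\mu^*_{ij}(a,s)+\frac{\mathbf 1(A_{ij}=a,S_{ij}=s)}{e^*_{ij}(a,s)}\{Y_{ij}-\mu^*_{ij}(a,s)\},\\
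L(t,O_i)&=\int_0^{\W(t)}\Big\{\frac1{n_i}\sum_{j,a,s}w_i(a,s;\alpha)\psi_{ij}(a,s)-\thr\Big\}\,d\alpha
+\delta\big(1-e^{-|t-\W(t)|}\big).
\end{align*}
Evaluating the integral gives the loss of \citet{Park2024}, up to an additive constant that affects neither the estimator nor the excess risk. The risk is $R(\theta)=\E L(\theta(X),O)$. Since $\E(\psi_{ij}\mid\bm X_i)=\mu^*_{ij}$, every $[0,1]$-valued policy satisfies
\begin{equation}\label{eq:risk}
R(\theta)-R(\theta^*)=\E\int_{\theta^*(X_i)}^{\theta(X_i)}\{\Y_i(\alpha)-\thr\}\,d\alpha\le1.
\end{equation}
Under (A5), $\Y_i$ is non-decreasing, so this difference is also nonnegative.

Let $\wh\psi$ and $\wh L$ be obtained by substituting $\wh\mu$ and $\wh e$. By (E1) and (E2), with $B=C_\mu+(1+C_\mu)/c'+1+\delta$,
\begin{equation}\label{eq:loss}
|\wh L(t,o)|\le B,\qquad
|\wh L(t,o)-\wh L(t',o)|\le B|t-t'|,\qquad
\wh L(\W(t),o)\le\wh L(t,o).
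\end{equation}
Let $\HH$ be the reproducing kernel Hilbert space of $\K(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$ on $\R^d$, and write $\K_x=\K(x,\cdot)$. The estimator is $\wh\theta=\W(\wh f+\wh b)$, where
\begin{equation}\label{eq:svm}
(\wh f,\wh b)\in\operatorname*{arg\,min}_{f\in\HH,\ b\in\R}
\Big\{\frac1n\sum_{i\in\D}\wh L\big(f(X_i)+b,O_i\big)+\frac\lambda2\|f\|_\HH^2\Big\}.
\end{equation}

\subsection{Theoretical Properties}

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), (E1)--(E3), (R1)--(R3), and \eqref{eq:besov}, and let $d/(d+\kappa)<p\le1$. For all $\gamma,\lambda,\tau>0$ and $\epsilon\ge0$, with probability at least $1-2e^{-\tau}-\Delta_N$,
\[
R(\wh\theta)-R(\theta^*)\le
c_1\lambda\gamma^{-d}+c_2\gamma^\beta
+c_3\big\{\gamma^{(1-p)(1+\epsilon)d}\lambda^pN\big\}^{-\frac1{2-p}}
+c_4\sqrt{\tau/N}+c_6r_{e,N}r_{\mu,N}.
\]
The constants do not depend on $N,\gamma,\lambda,\tau$, or $\epsilon$. For $p=1$, (R3) is not needed. If $b_0=0$, the result also holds when $b$ is fixed at zero in \eqref{eq:svm}.
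\end{theorem}

Taking $\kappa=\tau$ gives Theorem 3.1 of \citet{Park2024}, with $c_5=0$. For their recommended choices $\gamma\propto N^{-1/(2\beta+d)}$ and $\lambda\propto N^{-(\beta+d)/(2\beta+d)}$, setting $\epsilon=0$ gives exactly
\[
R(\wh\theta)-R(\theta^*)=O_P\big(N^{-\beta/(2\beta+d)}+r_{e,N}r_{\mu,N}\big)
\]
when $\Delta_N\to0$. Any $\epsilon>0$ with $p<1$ loses a small power of $N$.

The direct argument also settles two points in the original proof. That proof applies an oracle inequality for SVMs without an intercept, although the estimator has one. It also takes the minimizer of the \emph{estimated} risk to lie in the Besov space, which is not among the hypotheses. We use smoothness of $\theta^*$ only.

\section{Discussion}\label{sec:discussion}

The stochastic part of the proof uses only the three properties in \eqref{eq:loss}. It therefore applies to any bounded Lipschitz loss that winsorization does not increase, convex or not. Interference enters only through \eqref{eq:risk}, \eqref{eq:loss}, and the nuisance calculation.

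Two limitations are shared with the original theorem. The tuning parameters are deterministic rather than cross-validated, and \eqref{eq:svm} is assumed to be solved globally. An optimization error would simply be added to the bound. Our argument also does not give rates faster than $N^{-1/2}$ under a variance condition, which the general oracle inequality of \citet{SC2008} can do. That feature is not used in \eqref{eq:original}.

\appendix
\section*{Supplementary Material}

Section \ref{sec:A} explains why (R1)--(R3) must be stated. Section \ref{sec:B} proves Theorem \ref{thm:main} and does not depend on Section \ref{sec:A}.

\section{Additional Details on the Regularity Conditions}\label{sec:A}

Take the overall outcome with $d=1$, $n_i=2$, and $\thr=1/2$. Treatments are independent fair coins, the nuisance functions are known, and $\mu^*_{ij}(a,s)=\{a+1-\vartheta(X_i)\}/2$ for a function $\vartheta:\R\to[0,1]$. Then $\theta^*=\vartheta$, and \eqref{eq:risk} equals $\E\{\theta(X)-\vartheta(X)\}^2/4$. Unless stated otherwise, $Y_{ij}$ equals its conditional mean.

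Fix $\tau>0$, $p\in(0,1)$, and $\epsilon\in[0,1]$. Each example violates just one of (R1)--(R3), and in each the ratio of the excess risk to \eqref{eq:original} tends to infinity in probability.

\paragraph{Without (R1).}
For $k\ge2$, put mass proportional to $k^{-2}$ at each of $1/k$ and $1/k+e^{-k}$. Let $\vartheta$ be the indicator of $\{1/k:k\ge2\}$. It vanishes Lebesgue almost everywhere, so we may take $\beta=1$. For $\gamma=N^{-1/3}$ and $\lambda=N^{-2/3}$, \eqref{eq:original} is $O(N^{-1/6})$.

Comparison with $(0,0)$ in \eqref{eq:svm} gives $\|\wh f\|_\HH^2\le2B/\lambda$. Since $\|\K_x-\K_{x'}\|_\HH\le\sqrt2|x-x'|/\gamma$, the function $\wh\theta$ is $O(N^{2/3})$-Lipschitz. For large $N$, it therefore errs by at least $1/4$ at one point of every pair with $k\ge\log N$. The excess risk is at least of order $1/\log N$.

\paragraph{Without (R2).}
Let $\vartheta(x)=\mathbf 1(x>0)$, which satisfies \eqref{eq:besov} with $\beta=1$, and let $X$ have density proportional to $(1+|x|)^{-1-\kappa}$. For $\gamma=1/\log N$ and $\lambda=\gamma^2$, \eqref{eq:original} is $O(\gamma)$.

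Set $T=\gamma^{-1/(1+\kappa)}$ and $f_0=\varphi*\mathbf 1_{[0,T]}$, with $\varphi$ as in Section \ref{sec:approx}. Then $\|f_0\|_\HH^2=O(T/\gamma)$ and $\E|f_0(X)-\vartheta(X)|=O(\gamma+T^{-\kappa})=O(\gamma T)$. Because $\vartheta(X_i)$ minimizes $L(\cdot,O_i)$, comparison with $(f_0,0)$ gives $\|\wh f\|_\HH^2=O_P(T/\gamma)$. The convolution representation in Section \ref{sec:approx} and Young's inequality give $\int f^2\le\sqrt\pi\gamma\|f\|_\HH^2$, so $\{|\wh f|>1/4\}$ has length $O_P(T)$. Outside this set, $\wh\theta$ is within $1/4$ of $\W(\wh b)$, and hence errs by at least $1/4$ on one of the two half-lines. The excess risk is thus at least a constant times $\{1+O_P(T)\}^{-\kappa}$, and $T^{-\kappa}/\gamma=T\to\infty$.

\paragraph{Without (R3).}
Let $\vartheta\equiv1/2$ and $\beta=6$. Add $\xi_i/4$ to both outcomes in block $i$, where the $\xi_i$ are independent fair signs. For $k\ge2$, let $X$ be uniform on $I_k=[2^k,2^k+1]$ with probability proportional to $1/(k\log^2k)$. For $\gamma=1/\log n$ and $\lambda=1/n$, \eqref{eq:original} is $O(\log^{-6}n)$.

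Write $\wh f=\sum_i\zeta_i\K_{X_i}$ and $t_i=\wh f(X_i)+\wh b$. Perturb $\wh f$ along an element of $\HH$ equal to one at $X_i$ and zero at the other sample points. Optimality gives $|\zeta_i|\le B$, and $\zeta_i=-\partial_tL(t_i,O_i)$ if $t_i\in(0,1)$. On $(0,1)$ this derivative is $3$-Lipschitz, and it equals $\xi_i/4$ at $1/2$. Hence $\max(|t_i-1/2|,|\zeta_i|)\ge1/16$.

Suppose that $n\le k\le2n$ and that $X_i$ is the only sample point in $I_k$. Uniformly on $I_k$, $\wh f+\wh b$ is within $o(1)$ of the $(B/\gamma)$-Lipschitz function $\wh b+\zeta_i\K_{X_i}$. The latter differs from $1/2$ by at least $1/64$ either at $X_i$ or at both of $X_i\pm\gamma$. So $I_k$ contributes at least of order $\gamma/(n\log^2n)$ to the excess risk. The number of such $k$ has mean of order $n/\log^2n$, and it changes by at most two when one observation changes, so its fluctuations are $O_P(\sqrt n)$. With probability tending to one, the excess risk is at least of order $\log^{-5}n$.

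\section{Proof of Lemmas and the Theorem}\label{sec:B}

\subsection{Useful Lemmas}

Below, $C$ denotes a constant that depends only on $d$, $p$, $\delta$, and the quantities fixed in the assumptions. We write $P$ for expectation over a new observation and $P_n$ for the sample average. We use two standard facts.
\begin{itemize}[topsep=2pt,leftmargin=3em]
\item[(F1)] \emph{Bounded differences} \citep{McDiarmid1989}: if a function $F$ of $n$ independent variables changes by at most $2B/n$ when one variable changes, then $\E e^{t(F-\E F)}\le e^{t^2B^2/(2n)}$ for all $t>0$. Consequently, $F\le\E F+B\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$.
\item[(F2)] \emph{Feature maps}: if $\K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ in some Hilbert space, then $J:g\mapsto\langle g,\Psi(\cdot)\rangle$ is a linear contraction from that space into $\HH$, and $J\Psi(x)=\K_x$. Indeed, $J$ is the adjoint of the isometry determined by $\K_x\mapsto\Psi(x)$.
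\end{itemize}

The first two lemmas control the stochastic error.

\begin{lemma}[Penalized deviation]\label{lem:deviation}
Let $O,O_1,\ldots,O_n$ be independent and identically distributed. Let $\Phi=\Phi(O)$ take values in a separable Hilbert space, with $\|\Phi\|^2\le2$. Let $\ell(t,o)$ be $B$-Lipschitz in $t$ with $|\ell|\le B$, and put $D(h)=(P-P_n)\ell(\langle h,\Phi\rangle,O)$. Suppose that a subspace $V$ of dimension $m$ satisfies $\E\dist^2(\Phi,V)\le\eta$, where $\eta>0$. Then, for any $\rho,\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\sup_h\big\{D(h)-\rho\|h\|^2\big\}\le
\frac{3B^2\eta}{\rho n}+B\sqrt{\frac{m\log(1+1/\eta)+2\tau}{n}}.
\]
\end{lemma}

\begin{lemma}[Low-rank approximation]\label{lem:rank}
Under (R3), for any $\gamma,\eta\in(0,1]$, there is a subspace $V_0\subset\HH$ with
\[
\E\dist^2(\K_X,V_0)\le\eta,\qquad
\dim V_0\le C\gamma^{-d}\eta^{-d/\kappa}\log^d(2/\eta).
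\]
\end{lemma}

The other two control the approximation and nuisance errors. Both are known, and we prove them for completeness.

\begin{lemma}[Smoothing]\label{lem:approx}
Under (R1), (R2), and \eqref{eq:besov}, there is a deterministic $f_0\in\HH$ such that $\|f_0\|_\HH^2\le C\gamma^{-d}$ and $\E|f_0(X)+b_0-\theta^*(X)|\le C\gamma^\beta$.
\end{lemma}

\begin{lemma}[Double robustness]\label{lem:nuisance}
Let $\wh R(\theta)=P\wh L(\theta(X),O)$, with $\wh L$ held fixed. On the event in (E3), every measurable $\theta:\R^d\to[0,1]$ satisfies $|\wh R(\theta)-R(\theta)|\le r_{e,N}r_{\mu,N}/(cc')$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:deviation}}

Let $\Pi$ be the orthogonal projection onto $V$. For $v\in V$, define
\[
Q(h)=\rho\big(\eta^{-1}\|\Pi h\|^2+\|h-\Pi h\|^2\big),\qquad
F(v)=\sup_h\{D(h)-Q(h-v)\}.
\]
All suprema can be taken over a countable dense set, so they are measurable.

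\emph{Step 1: a fixed center.} Let $\sigma_1,\ldots,\sigma_n$ be independent fair signs. Write $\Phi_i=\Phi(O_i)$, $\ell_i(h)=\ell(\langle h,\Phi_i\rangle,O_i)$, and $Z=n^{-1}\sum_i\sigma_i\Phi_i$. Then
\begin{align*}
\E F(v)
&\le\E\sup_h\Big\{\frac2n\sum_i\sigma_i\ell_i(h)-Q(h-v)\Big\}\\
&\le\E\sup_h\big\{2B\langle h,Z\rangle-Q(h-v)\big\}\\
&=\frac{B^2}{\rho}\,\E\big(\eta\|\Pi Z\|^2+\|Z-\Pi Z\|^2\big)
\le\frac{3B^2\eta}{\rho n}=:x_0.
\end{align*}
The first line is symmetrization: replace $P$ by the average over an independent sample using Jensen's inequality, insert the signs, and assign half of $Q$ to each sample. The second is contraction. For real functions $G$ and $g$,
\[
\sup(G+g)+\sup(G-g)=\sup_{h,h'}\big\{G(h)+G(h')+|g(h)-g(h')|\big\},
\]
and the right side cannot decrease when the increments of $g$ are enlarged. Averaging over one sign at a time, we may therefore replace each $\ell_i(h)$ by $B\langle h,\Phi_i\rangle$. The third line completes the square and uses $\E\langle v,Z\rangle=0$, $\E\|\Pi Z\|^2\le2/n$, and $\E\|Z-\Pi Z\|^2\le\eta/n$.

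Changing one observation changes $F(v)$ by at most $2B/n$. By (F1),
\begin{equation}\label{eq:mgf}
\E e^{tF(v)}\le e^{tx_0+t^2B^2/(2n)}\qquad\text{for all }v\in V,\ t>0.
\end{equation}

\emph{Step 2: a Gaussian center.} Let $\Gamma$ be the probability measure on $V$ with density proportional to $e^{-t\rho\|v\|^2}$. For every $h$, completing the square gives
\begin{align*}
\int e^{-tQ(h-v)}\,d\Gamma(v)
&=(1+1/\eta)^{-m/2}\exp\Big\{-t\rho\Big(\frac{\|\Pi h\|^2}{1+\eta}+\|h-\Pi h\|^2\Big)\Big\}\\
&\ge(1+1/\eta)^{-m/2}e^{-t\rho\|h\|^2}.
\end{align*}
Multiply by $e^{tD(h)}$ and use $D(h)-Q(h-v)\le F(v)$. With $U=\sup_h\{D(h)-\rho\|h\|^2\}$, we obtain
\[
e^{tU}\le(1+1/\eta)^{m/2}\int e^{tF(v)}\,d\Gamma(v).
\]
Take expectations and apply \eqref{eq:mgf}. For $x>0$, Markov's inequality with $t=nx/B^2$ yields
\[
\Pr(U>x_0+x)\le(1+1/\eta)^{m/2}e^{-nx^2/(2B^2)}.
\]
Choose $x$ so that the right side equals $e^{-\tau}$. \qed

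\subsection{Proof of Lemma \ref{lem:rank}}

Put $T=(2C_X/\eta)^{1/\kappa}\ge1$ and $q=\lceil\log_2(2/\eta)\rceil$. Cover $\{\|x\|\le T\}\subset\R^d$ by at most $(5T/\gamma)^d$ balls of radius $\gamma/2$. For the ball with center $z$, write $y=(x-z)/\gamma$ and, for multi-indices $\bm k\in\{0,1,\ldots\}^d$, set
\[
\Psi_{\bm k}(x)=e^{-\|y\|^2}\big(2^{|\bm k|}/\bm k!\big)^{1/2}y^{\bm k}.
\]
The Taylor series of $e^{2\langle y,y'\rangle}$ shows that $\K(x,x')=\sum_{\bm k}\Psi_{\bm k}(x)\Psi_{\bm k}(x')$. Let $V_z$ be the image, under the map $J$ of (F2), of the sequences supported on $\{|\bm k|<q\}$. Then $\dim V_z\le q^d$. For $x$ in this ball, $s=2\|y\|^2\le1/2$, and
\[
\dist^2(\K_x,V_z)\le\sum_{|\bm k|\ge q}\Psi_{\bm k}(x)^2
=e^{-s}\sum_{j\ge q}\frac{s^j}{j!}\le s^q\le\frac\eta2.
\]
Let $V_0=\sum_zV_z$, which has dimension at most $(5Tq/\gamma)^d$. The event $\|X\|>T$ contributes at most $\eta/2$ to $\E\dist^2(\K_X,V_0)$, by (R3) and $\|\K_X\|_\HH=1$. \qed

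\subsection{Proof of Lemma \ref{lem:approx}}\label{sec:approx}

Let $g=\theta^*-b_0$, and let $G$ be a centered Gaussian vector with covariance $\gamma^2I_d$. Following \citet{ES2013}, put
\[
f_0(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\E g(x+jG).
\]
Then $g(x)-f_0(x)=\E\sum_{j=0}^r(-1)^j\binom rj\theta^*(x+jG)$, since the constant $b_0$ cancels. By \eqref{eq:besov}, $\|g-f_0\|_{L_1(\R^d)}\le C_\theta\E\|G\|^\beta\le C\gamma^\beta$. With (R1), this gives the second claim.

Let $\varphi$ and $\varphi_j$ be the centered Gaussian densities with covariances $\gamma^2I_d/4$ and $(j^2-1/4)\gamma^2I_d$. Since $\K(x,x')=(\pi\gamma^2)^{d/2}\int\varphi(x-y)\varphi(x'-y)\,dy$, (F2) gives
\[
\|\E g(\cdot+jG)\|_\HH=\|\varphi*(\varphi_j*g)\|_\HH
\le(\pi\gamma^2)^{-d/4}\|\varphi_j*g\|_{L_2}
\le(\pi\gamma^2)^{-d/4}\|g\|_{L_2}.
\]
Summing over $j$ proves the first claim. \qed

\subsection{Proof of Lemma \ref{lem:nuisance}}

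Hold the estimates fixed and let $i$ be a new block. At each $(a,s)$,
\[
\E(\wh\psi_{ij}-\psi_{ij}\mid\bm X_i)
=\wh\mu_{ij}+\frac{e^*_{ij}}{\wh e_{ij}}(\mu^*_{ij}-\wh\mu_{ij})-\mu^*_{ij}
=\frac{(\wh\mu_{ij}-\mu^*_{ij})(\wh e_{ij}-e^*_{ij})}{\wh e_{ij}}.
\]
The coefficient $\int_0^{\theta(X_i)}w_i(a,s;\alpha)\,d\alpha$ is a function of $\bm X_i$ with values in $[0,1]$. Using $\wh e_{ij}>c'$ and $1<e^*_{ij}/c$, we get
\[
|\wh R(\theta)-R(\theta)|
\le\frac1{cc'}\,\E\Big\{\frac1{n_i}\sum_{j,a,s}e^*_{ij}\,|\wh\mu_{ij}-\mu^*_{ij}|\,|\wh e_{ij}-e^*_{ij}|\Big\}
\le\frac{\|\wh\mu-\mu^*\|_{P,2}\,\|\wh e-e^*\|_{P,2}}{cc'}.
\]
The last step is the Cauchy--Schwarz inequality, because $e^*_{ij}$ is the conditional law of $(A_{ij},S_{ij})$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $\gamma>1$, the result follows from \eqref{eq:risk} once $c_2\ge1$. Assume $\gamma\le1$. The bound is then non-decreasing in $\epsilon$, so take $\epsilon=0$. Condition on the nuisance estimates and suppose that the event in (E3) holds. The loss $\wh L$ is now fixed, and the blocks in $\D$ remain independent and identically distributed.

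\emph{Step 1: choice of parameters.} Put
\[
\Lambda=\lambda\gamma^{-d},\qquad
u=\max\big\{1,(\lambda\Lambda n)^{-1/(2-p)}\big\},\qquad
\eta=u^{p-1}\le1.
\]
Then
\begin{equation}\label{eq:u}
\frac1{\lambda n}\le\Lambda u^{2-p},\qquad
\Lambda u=\max\Big[\lambda\gamma^{-d},\ \big\{\gamma^{(1-p)d}\lambda^pn\big\}^{-\frac1{2-p}}\Big].
\end{equation}
Take $V_0$ from Lemma \ref{lem:rank} and let $V=V_0\times\R$, of dimension $m$. The condition on $p$ says that $(1-p)d/\kappa<p$, so
\[
m\log(1+1/\eta)\le C\gamma^{-d}u^{(1-p)d/\kappa}\log^{d+1}(2u)\le C\gamma^{-d}u^p.
\]
If $p=1$, then $\eta=1$, and $V_0=\{0\}$ gives the same final bound without (R3). By \eqref{eq:u}, $\eta/(\lambda n)\le\Lambda u$ and $\gamma^{-d}u^p/n\le(\Lambda u)^2$.

Apply Lemma \ref{lem:deviation} in $\HH\times\R$ with $\Phi=(\K_X,1)$, $\ell(t,o)=\wh L(\W(t),o)$, and $\rho=\lambda/6$. Write $\wh R_n(\theta)=P_n\wh L(\theta(X),O)$ and $\omega=\Lambda u+\sqrt{\tau/n}$. With probability at least $1-e^{-\tau}$,
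\begin{equation}\label{eq:uniform}
(\wh R-\wh R_n)\big(\W(f+b)\big)\le\frac\lambda6\big(\|f\|_\HH^2+b^2\big)+C\omega
\quad\text{for all }(f,b).
\end{equation}

\emph{Step 2: the intercept.} Since $\|f\|_\infty\le\|f\|_\HH$, moving $b$ to the nearest point of $[-\|f\|_\HH,\,1+\|f\|_\HH]$ does not change $\W(f+b)$. After this move, $b^2\le2+2\|f\|_\HH^2$. As $\lambda\le\omega$, \eqref{eq:uniform} implies
\begin{equation}\label{eq:fitted}
\wh R(\wh\theta)\le\wh R_n(\wh\theta)+\frac\lambda2\|\wh f\|_\HH^2+C\omega.
\end{equation}

\emph{Step 3: comparison.} Take $f_0$ from Lemma \ref{lem:approx}. By (F1), $\wh R_n(f_0+b_0)\le\wh R(f_0+b_0)+B\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$. When this and \eqref{eq:fitted} both hold,
\begin{align*}
\wh R(\wh\theta)
&\le\wh R_n(\wh f+\wh b)+\tfrac\lambda2\|\wh f\|_\HH^2+C\omega
&&\text{by \eqref{eq:fitted} and \eqref{eq:loss}}\\
&\le\wh R_n(f_0+b_0)+\tfrac\lambda2\|f_0\|_\HH^2+C\omega
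&&\text{by \eqref{eq:svm}}\\
&\le\wh R(f_0+b_0)+C\omega
&&\text{since }\lambda\|f_0\|_\HH^2\le C\Lambda\\
&\le\wh R(\theta^*)+C\gamma^\beta+C\omega
&&\text{by \eqref{eq:loss} and Lemma \ref{lem:approx}}.
\end{align*}
Lemma \ref{lem:nuisance} replaces $\wh R$ by $R$ at both ends, at a total cost of $2r_{e,N}r_{\mu,N}/(cc')$. Substituting \eqref{eq:u} into $\omega$ and using $n\ge N/C$ gives the stated bound. The three exceptional events have total probability at most $2e^{-\tau}+\Delta_N$. \qed

\end{document}
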